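# The Number of Convexity Gaps in Quadratic Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiobjective optimization problem is convexlike if its upper image $U$ is convex. We measure the failure of this property by the number of gaps, that is, of connected components of $\operatorname{conv}(U)\setminus U$. Unconstrained problems with two quadratic objectives are known to have no gaps. We prove that two quadratic objectives on a Euclidean ball in $\mathbb{R}^n$ produce at most $n(n+1)/2$ gaps. The same bound holds for three unconstrained quadratic objectives that have a strictly convex weighted sum. In both settings the bound is attained, for every $n$, on a nonempty open set of data. For $n\geqq 2$, there are extremal problems whose unsupported nondominated points form at least $n(n+1)/2$ connected components. For every fixed number $m\geqq 3$ of unconstrained quadratic objectives, the number of gaps is $O(n^{m-1})$ for almost all data, and this order is attained on a nonempty open set.

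## 1 Introduction

Minimizing weighted sums of the objectives is the simplest way to explore the compromises in a multiobjective problem. If the problem is nonconvex, this method may skip parts of the Pareto front, and standard convex relaxations do not recover them; see [6]. One would therefore like to know in how many separate places the method can fail.

We study this question for problems of the form

$$
\text{minimize}\quad f(x):=\big(x^\top\Gamma^i x+2(\beta^i)^\top x\big)_{i=1}^m\qquad\text{subject to}\quad x\in X, \tag{QMOP}
$$

where the matrices $\Gamma^i$ are real symmetric and $\beta^i\in\mathbb{R}^n$. The feasible set $X$ is either $\mathbb{R}^n$ or a ball $B_\rho:=\{x\in\mathbb{R}^n\mid\|x\|\leqq\rho\}$ with $\rho>0$. Constant terms only translate the image and are omitted.

The problem is called convexlike if its upper image $U:=f(X)+\mathbb{R}^m_{\geqq}$ is convex. In that case, weighted sums find all efficient solutions. In general, they only find those whose images lie on the boundary of $C:=\operatorname{conv}(U)$. We call a connected component of $C\setminus U$ a *gap* and denote the number of gaps by $\gamma$. Thus, convexlikeness means $\gamma=0$. For two objectives on a ball, each gap corresponds to a weight at which the optimal objective vector jumps. For $X=\mathbb{R}^n$, the gaps consist of the right-hand sides $y$ for which the system $f(x)\leqq y$ is infeasible although its standard semidefinite relaxation is feasible.

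For $m=2$ and $X=\mathbb{R}^n$, the problem is always convexlike [8, Theorem 4.19], and this extends to affine feasible sets [12, Theorem 4.1]. Three unconstrained homogeneous objectives are convexlike whenever some weighted sum is convex [16, Theorem 2]. With linear terms, convexlikeness can fail for $m=3$; see [13, Example 2.1]. Eichfelder, Kugelmann, and Yıldırım [7] analyze the weights for which the weighted sum has a minimal solution and the consequences of convexlikeness. They name trust-region constraints and problems with more than two objectives as directions for further research. We determine how much of the biobjective result survives in these two directions.

(a) For $m=2$ and $X=B_\rho$, the maximal number of gaps is exactly $n(n+1)/2$ (Theorem 4.2).

(b) For $m=3$ and $X=\mathbb{R}^n$, the maximal number of gaps among problems with a strictly convex weighted sum is also exactly $n(n+1)/2$ (Theorem 3.5).

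(c) For fixed $m\geqq3$ and $X=\mathbb{R}^n$, the largest number of gaps that occurs on a set of data of positive measure is of order $n^{m-1}$ (Theorems 5.2 and 5.3).

The numbers of gaps that we construct persist under small perturbations of the data. Hence, no genericity assumption leads to smaller bounds.

The mechanism behind a single gap is known. Ai and Zhang [1] characterize the duality gap of a given two-trust-region subproblem, and Cheng and Martins [3] extend their test. Dymarsky, Gryazina, Volodin, and Polyak [5] detect nonconvexity of a quadratic image by supporting hyperplanes that touch it along a parabola. They observe that for $m=3$ the normals of such hyperplanes are typically isolated. Our Propositions 3.3 and 4.1 are global versions of these criteria. Algebraic degrees related to the exactness of semidefinite relaxations are computed in [4], and our upper bound in (a) and (b) is likewise a count of complex solutions.

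Our main contribution is to show that all of these solutions can simultaneously be real, belong to positive semidefinite matrices, and produce distinct gaps. The closest result we know of concerns $n=3$. In that case, homogenization leads to quartic spectrahedra with a rank-one point, and Helsø and Ranestad [11] show that their six further nodes can all be semidefinite. We are not aware of an earlier count of gaps for general $n$.

Section 2 reduces the count to the boundary of $C$. Section 3 treats three unconstrained objectives and contains the main construction. Section 4 transfers the result to the trust-region setting, and Section 5 deals with an arbitrary number of objectives. Section 6 lists the questions that remain open.

## 2 Preliminaries

We largely adopt the notation of [7]. The relations $\leqq$ and $<$ between vectors are understood componentwise, and $[m]:=\{1,\dots,m\}$. We write $e$ for the all-ones vector, $e^j$ for the unit vectors, and $\operatorname{ri}$ for the relative interior. The symmetric, positive semidefinite, and positive definite matrices of order $n$ form the sets $\mathcal{S}^n$, $\mathcal{S}^n_+$, and $\mathcal{S}^n_{++}$. The *data* of (QMOP) are the point $(\Gamma^i,\beta^i)_{i\in[m]}$ of $(\mathcal{S}^n\times\mathbb{R}^n)^m$, equipped with the usual topology and Lebesgue measure.

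Let $\Delta:=\{\omega\in\mathbb{R}^m_\geqq\mid e^\top\omega=1\}$ and $\Delta_+:=\{\omega\in\Delta\mid\omega>0\}$. For $\omega\in\mathbb{R}^m$, we set

$$
\Gamma_\omega:=\sum_{i=1}^m\omega_i\Gamma^i,\qquad\beta_\omega:=\sum_{i=1}^m\omega_i\beta^i,\qquad\Psi_\omega:=\omega^\top f,\qquad X_\omega:=\operatorname*{argmin}_{x\in X}\Psi_\omega(x).
$$

For $X=\mathbb{R}^n$, we have $X_\omega=\{x\mid\Gamma_\omega x+\beta_\omega=0\}$ if $\Gamma_\omega\in\mathcal{S}^n_+$, and $\Psi_\omega$ is unbounded from below otherwise. Further, let

$$
\Lambda:=\{\omega\in\Delta\mid\Gamma_\omega\in\mathcal{S}^n_+\},\qquad\Lambda_+:=\{\omega\in\Delta\mid\Gamma_\omega\in\mathcal{S}^n_{++}\}.
$$

A point $x\in X$ is efficient, and $f(x)$ is nondominated, if no $x'\in X$ satisfies $f(x')\leqq f(x)$ and $f(x')\neq f(x)$. It is supported if $x\in X_\omega$ for some $\omega\in\Delta$. We denote by $Y_u$ the set of nondominated points that are not images of supported solutions.

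For $\omega\in\Delta$, we define

$$
F_\omega:=\operatorname*{argmin}_{y\in C}\omega^\top y,\qquad H_\omega:=F_\omega\setminus U,\qquad N_\omega:=\{y\in\mathbb{R}^m_\geqq\mid\omega^\top y=0\}.
$$

Since $C=\operatorname{conv}f(X)+\mathbb{R}^m_\geqq$, we have

$$
F_\omega=\operatorname{conv}f(X_\omega)+N_\omega,\qquad F_\omega\cap U=f(X_\omega)+N_\omega. \tag{1}
$$

In particular, $H_\omega=\emptyset$ whenever $f(X_\omega)$ is convex. We also use the standard identity

$$
\operatorname{conv}\{(z,zz^\top)\mid z\in\mathbb{R}^r\}=M_r:=\{(z,Z)\in\mathbb{R}^r\times\mathcal{S}^r\mid Z-zz^\top\in\mathcal{S}^r_+\}. \tag{2}
$$

Indeed, $M_r$ is convex, and if $Z-zz^\top=\sum_{j=1}^r v^j(v^j)^\top$, then $(z,Z)$ is obtained by averaging over the $2r$ points $z\pm\sqrt r\,v^j$. The following result is due to Polyak.

**Lemma 2.1** ([15, Theorem 2.2]). *Let $r\geqq2$, and let $g_1,g_2$ be quadratic functions on $\mathbb{R}^r$ such that some linear combination of them is strictly convex. Then $\{(g_1(z),g_2(z))\mid z\in\mathbb{R}^r\}$ is convex.*

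We call (QMOP) *definite* if $X$ is a ball, or if $X=\mathbb{R}^n$ and $\Lambda_+\neq\emptyset$. For a definite problem we fix a weight $\omega^0\in\Delta_+$. If $X=\mathbb{R}^n$, we choose it in $\Lambda_+$, which is possible because $\Lambda_+$ is relatively open in $\Delta$. In both cases, $\Psi_{\omega^0}$ has compact sublevel sets on $X$, and $y\mapsto(\omega^0)^\top y$ is bounded from below on $C$.

**Lemma 2.2.** *Let (QMOP) be definite. Then the following statements hold.*

*(i) The set $C$ is closed. The function $\tau(y):=\max\{t\in\mathbb{R}\mid y-te\in C\}$ is finite and continuous on $\mathbb{R}^m$, and $\partial C=\{y\mid\tau(y)=0\}=\bigcup_{\omega\in\Delta}F_\omega$.*

*(ii) The map $\pi(y):=y-\tau(y)e$ induces a bijection between the gaps and the connected components of $H:=\partial C\setminus U=\bigcup_{\omega\in\Delta}H_\omega$.*

*(iii) Suppose that only finitely many sets $H_\omega$ are nonempty, and that each of them satisfies $H_\omega=\operatorname{ri}F_\omega$ and $\dim F_\omega=m-1$. Then these sets are pairwise disjoint and are the connected components of $H$.*

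*Proof.* We first prove (i). If $X$ is a ball, then $C$ is the sum of a compact set and a closed cone, and hence closed. Let $X=\mathbb{R}^n$. By (2), we have $C=L(M_n)+\mathbb{R}^m_\geqq$, where $L(x,Z)_i:=\operatorname{tr}(\Gamma^iZ)+2(\beta^i)^\top x$. On the closed set $M_n$,

$$
(\omega^0)^\top L(x,Z)\geqq\lambda_{\min}(\Gamma_{\omega^0})\operatorname{tr}Z-2\|\beta_{\omega^0}\|\sqrt{\operatorname{tr}Z}.
$$

Thus, if $y^k\to y$ and $y^k\geqq L(x^k,Z^k)$ with $(x^k,Z^k)\in M_n$, then $(x^k,Z^k)$ has a convergent subsequence. This gives $y\in C$.

The set in the definition of $\tau(y)$ is nonempty, closed, and bounded from above. Since $C+\mathbb{R}^m_\geqq=C$, we have $|\tau(y)-\tau(y')|\leqq\|y-y'\|_\infty$ and $C=\{y\mid\tau(y)\geqq0\}$. Hence $\partial C$ is the zero set of $\tau$. For the same reason, every supporting hyperplane of $C$ has an inner normal in $\Delta$. This proves (i).

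If $y\in C\setminus U$, then the segment from $y$ to $\pi(y)$ lies in $C$. It misses $U$ because $U+\mathbb{R}^m_\geqq=U$. Hence $H$ is a deformation retract of $C\setminus U$, which proves (ii).

In (iii), each set $H_\omega=F_\omega\cap H$ is convex and closed in $H$. A relative interior point of a face of dimension $m-1$ lies on only one supporting hyperplane. The sets are therefore disjoint, and the claim follows. □

The next lemma allows us to locate unsupported nondominated points above a gap.

**Lemma 2.3.** *Let (QMOP) be definite. Then the following statements hold.*

*(i) $\pi(Y_u)\subseteq H$.*

*(ii) Let $\omega\in\Delta_+$ satisfy $H_\omega=\operatorname{ri}F_\omega$ and $\dim F_\omega=m-1$. Suppose that there are $\bar x\in X_\omega$, $y\in H_\omega$, and points $x(\delta)\in X$ with*

$$
f(x(\delta))=(1-\delta)f(\bar x)+\delta y+o(\delta)\qquad\text{as }\delta\downarrow0.
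$$

*Then $\pi(Y_u)$ meets $H_\omega$.*

*Proof.* By (1), a point $y\in Y_u$ lies in no set $F_\omega$. Hence $\pi(y)<y$. Since $y$ is nondominated, we obtain $\pi(y)\notin U$, which proves (i).

For (ii), let $y^\delta:=(1-\delta)f(\bar x)+\delta y\in F_\omega$. The distance of $y^\delta$ from the relative boundary of $F_\omega$ is at least $c\delta$ for some $c>0$. Minimizing $\Psi_{\omega^0}$ over $\{x\in X\mid f(x)\leqq f(x(\delta))\}$ yields a nondominated point $z^\delta\leqq f(x(\delta))$. We have

$$
0\leqq\omega^\top\big(f(x(\delta))-z^\delta\big)\leqq\omega^\top\big(f(x(\delta))-y^\delta\big)=o(\delta).
$$

As $\omega>0$, this gives $z^\delta=y^\delta+o(\delta)$. For small $\delta$, the projection of $z^\delta$ along $e$ onto the hyperplane containing $F_\omega$ therefore lies in $\operatorname{ri}F_\omega=H_\omega$. This projection is $\pi(z^\delta)$. It differs from $z^\delta\in U$, so $z^\delta\notin\partial C$ and thus $z^\delta\in Y_u$. □

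## 3 Unconstrained Quadratic Triobjective Optimization

Throughout this section, $X=\mathbb{R}^n$. Section 3.1 applies to any number of objectives. Afterwards, we take $m=3$.

### 3.1 Parabolic Weights

Suppose that $X_\omega$ is a line $\{x+\xi v\mid\xi\in\mathbb{R}\}$. On this line,

$$
f(x+\xi v)=f(x)+2\xi q+\xi^2p,\qquad p_i:=v^\top\Gamma^iv,\quad q_i:=v^\top(\Gamma^ix+\beta^i). \tag{3}
$$

We call $\omega\in\mathbb{R}^m$ *parabolic* if $X_\omega$ is a line and $p,q$ are linearly independent. In this case, $f(X_\omega)$ is a nondegenerate parabola. This is the condition of [5, Proposition 5.1]. It does not depend on the parametrization of the line and is invariant under positive scaling of $\omega$.

To describe these weights by equations, we split off the last $r$ variables and write

$$
\Gamma=\begin{pmatrix}D&G\\G^\top&K\end{pmatrix},\qquad\beta=\begin{pmatrix}g\\h\end{pmatrix}.
$$

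If $D$ is invertible, we define

$$
a:=K-G^\top D^{-1}G,\quad b:=h-G^\top D^{-1}g,\quad V:=\begin{pmatrix}-D^{-1}G\\I\end{pmatrix},\quad\hat x:=\begin{pmatrix}-D^{-1}g\\0\end{pmatrix}. \tag{4}
$$

For $r=n$, the empty matrix $D$ counts as positive definite. We have $\Gamma V=\binom{0}{a}$ and $\Gamma\hat x+\beta=\binom{0}{b}$. Consequently, $a=V^\top\Gamma V$ and $b=V^\top(\Gamma\hat x+\beta)$. The last $r$ rows of $V$ and $\hat x$ are constant, so the derivatives of $V$ and $\hat x$ drop out when these two expressions are differentiated. The derivative of $(a,b)$ with respect to $(\Gamma,\beta)$ is therefore

$$
(\Gamma',\beta')\mapsto\big(V^\top\Gamma'V,\ V^\top(\Gamma'\hat x+\beta')\big). \tag{5}
$$

Until Section 5.2, we take $r=1$ and $(\Gamma,\beta)=(\Gamma_\omega,\beta_\omega)$, so that $a$ and $b$ are scalar functions of $\omega$. A zero of a smooth map is called *regular* if the derivative there is surjective.

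**Lemma 3.1.** *Let $E\subseteq\mathbb{R}^m$ be an affine hyperplane with $0\notin E$, and let $\omega\in E$. Then the following statements hold.*

*(i) Suppose that $D$ is positive definite at $\omega$. Then $X_\omega$ has more than one element if and only if $a(\omega)=b(\omega)=0$. Moreover, $\omega$ is parabolic if and only if it is a regular zero of the restriction of $(a,b)$ to $E$.*

*(ii) If $\omega$ is parabolic, then $D$ is positive definite at $\omega$ after a permutation of the variables.*

*(iii) If $\omega$ is parabolic, then after every sufficiently small perturbation of the data there is a parabolic weight in $E$ close to $\omega$, and its line is close to $X_\omega$.*

*Proof.* If $D$ is positive definite, then $\Gamma_\omega$ is singular and positive semidefinite exactly if $a=0$. Its kernel is then spanned by $V$, and $\beta_\omega\in\operatorname{Im}(\Gamma_\omega)$ is equivalent to $b=V^\top\beta_\omega=0$. In this case, $X_\omega=\hat x+\mathbb{R}V$, and (5) gives $\nabla a=p$ and $\nabla b=q$. Both gradients are orthogonal to $\omega$, since $\Psi_\omega$ is constant on $X_\omega$. As $\omega$ is not parallel to $E$, they are independent if and only if the derivative of $(a,b)$ along $E$ is surjective. This proves (i).

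For (ii), we order the variables so that the kernel vector of $\Gamma_\omega$ has a nonzero last entry. Statement (iii) follows from (i), (ii), and the implicit function theorem. □

### 3.2 An Upper Bound on the Number of Gaps

We first bound the number of parabolic weights and then relate them to the gaps.

**Lemma 3.2.** *For $m=3$, there are at most $n(n+1)/2$ parabolic weights in $\Delta$.*

*Proof.* On the plane $e^\top\omega=1$, consider the polynomials

$$
P:=\det\Gamma_\omega,\qquad R:=\beta_\omega^\top\operatorname{adj}(\Gamma_\omega)\beta_\omega.
$$

Their degrees are at most $n$ and $n+1$, and they are invariant under permutations of the variables $x_1,\dots,x_n$. Near a parabolic weight, Lemma 3.1 (ii) and block inversion give

$$
P=a\det D,\qquad R=\big(b^2+a\,g^\top D^{-1}g\big)\det D.
$$

Hence $P$ and $R$ generate the ideal $(a,b^2)$ in the local ring of the complexified plane at this weight. By Lemma 3.1 (i), $a$ and $b$ are local coordinates. The weight is therefore an isolated complex solution of $P=R=0$ with intersection multiplicity two. In particular, no common factor of $P$ and $R$ vanishes there. After cancelling all common factors, Bézout's theorem bounds the sum of these multiplicities by $n(n+1)$. □

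**Proposition 3.3.** *Let $m=3$ and $\Lambda_+\neq\emptyset$. For $\omega\in\Delta$, the set $H_\omega$ is nonempty if and only if $\omega$ is parabolic and lies in $\Delta_+$. In this case, $H_\omega=\operatorname{ri}F_\omega$ and $\dim F_\omega=2$. Consequently, $\gamma$ equals the number of parabolic weights in $\Delta_+$.*

*Proof.* Suppose first that $\omega$ is not parabolic. By (1), it suffices to show that $f(X_\omega)$ is convex. This is clear if $X_\omega$ has at most one element. If $X_\omega$ is a line, then $f(X_\omega)$ is a connected subset of a line by (3). If $\dim X_\omega\geqq2$, then $\omega\neq\omega^0$, and we can extend these two vectors to a basis $\omega,\omega^0,\omega^1$ of $\mathbb{R}^3$. On $X_\omega$, the function $\Psi_\omega$ is constant, and $(\Psi_{\omega^0},\Psi_{\omega^1})$ has a convex image by Lemma 2.1. Hence $f(X_\omega)$ is convex.

Now let $\omega$ be parabolic. The parabola $f(X_\omega)$ is the relative boundary of the closed two-dimensional set $\operatorname{conv}f(X_\omega)$. If $\omega\in\Delta_+$, then $N_\omega=\{0\}$, and (1) gives $H_\omega=\operatorname{ri}F_\omega$.

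Suppose instead that $\omega_j=0$, and let $y\in\operatorname{conv}f(X_\omega)$. The ray $\{y-te^j\mid t\geqq0\}$ stays in the plane of the parabola. It eventually leaves $C$ because $\omega^0_j>0$, so it meets the parabola. Thus $y\in f(X_\omega)+N_\omega$, and $H_\omega=\emptyset$ by (1).

The last assertion follows from Lemmas 3.2 and 2.2. □

### 3.3 Problems Attaining the Bound

Equality in Lemma 3.2 requires all solutions of $P=R=0$ to be real and to lie on the semidefinite part of the curve $P=0$. We achieve this by adding one variable at a time. In each step, we add a line to the curve and then perturb the union, in the spirit of Harnack's construction of real plane curves [10]. The old variables supply enough parameters to place all new parabolic weights near a short semidefinite piece of the new line.

**Lemma 3.4.** *For every $n\in\mathbb{N}$, there are quadratic functions $f_1,f_2$ on $\mathbb{R}^n$ such that $f=(f_1,f_2,\|x\|^2)$ has $n(n+1)/2$ parabolic weights in $\Delta_+$. For $n\geqq2$, they can be chosen so that each of these weights $\omega$ has the following property:*

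$$
\nabla f_1(x)\text{ and }x\text{ are linearly independent for all }x\in X_\omega\text{ of sufficiently large norm.} \tag{6}
$$

*Proof.* We work in the plane $E:=\{(1-t,t,s)^\top\mid t,s\in\mathbb{R}\}$ and identify its points with the pairs $(t,s)$. On $E$, we have

$$
\Gamma_\omega=A(t)+sI,\qquad\beta_\omega=\beta(t),
$$

where $A(t):=(1-t)\Gamma^1+t\Gamma^2$ and $\beta(t):=(1-t)\beta^1+t\beta^2$ may be arbitrary affine functions of $t$. We show by induction that they can be chosen to yield $n(n+1)/2$ parabolic pairs in $(0,1)\times\mathbb{R}$.

For $n=1$, take $A(t):=0$ and $\beta(t):=t-\frac12$. Then $a=s$ and $b=t-\frac12$, so $(\frac12,0)$ is parabolic.

Now suppose that $A$ and $\beta$ have size $n$ and yield $n(n+1)/2$ parabolic pairs $(t_\nu,s_\nu)\in(0,1)\times\mathbb{R}$. Choose $t_*$ and an affine function $\ell$ such that

$$
0<t_\nu<t_*<1\ \text{ and }\ \ell(t_\nu)<s_\nu\ \text{ for all }\nu,\qquad A(t_*)+\ell(t_*)I\in\mathcal{S}^n_{++}. \tag{7}
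$$

For this, it suffices to let $\ell$ vanish at a point between $\max_\nu t_\nu$ and $t_*$ and to make its slope large. Near $t_*$, we define the analytic function

$$
u(t):=\big(A(t)+\ell(t)I\big)^{-1}\beta(t)\in\mathbb{R}^n.
$$

*Step 1: We may assume that the Wronskian of $1,t,u_1,\dots,u_n$ is nonzero at $t_*$.* For fixed $\ell$ and $t_*$, this Wronskian is a rational function of the coefficients of $A$ and $\beta$. To see that it is not identically zero, take $A(t)=\operatorname{diag}(t+1,\dots,t+n)-\ell(t)I$ and $\beta(t)=e$. Then $u_j(t)=1/(t+j)$, and the Wronskian equals

$$
\det\Big((-1)^i\,i!\,(t_*+j)^{-i-1}\Big)_{2\leqq i\leqq n+1,\ j\in[n]}.
$$

This is a nonzero multiple of a Vandermonde determinant with distinct nodes. Hence an arbitrarily small perturbation of our given $A$ and $\beta$ makes the Wronskian nonzero. By Lemma 3.1 (iii), the parabolic pairs persist and (7) remains valid.

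*Step 2: There are an affine function $h$ and a vector $c\in\mathbb{R}^n$ such that $\varphi(t):=h(t)-c^\top u(t)$ has $n+1$ simple zeros in $(t_*,1)$, at each of which $A(t)+\ell(t)I$ is positive definite.* By Step 1, the span of $1,t,u_1,\dots,u_n$ has a basis $\varphi_0,\dots,\varphi_{n+1}$ with

$$
\varphi_j(t)=(t-t_*)^j+O\big((t-t_*)^{n+2}\big).
$$

Write $(z-1)\cdots(z-n-1)=\sum_{j=0}^{n+1}\kappa_jz^j$, and set $\varphi:=\sum_j\kappa_j\delta^{-j}\varphi_j$. As $\delta\downarrow0$, the function $z\mapsto\varphi(t_*+\delta z)$ converges to this polynomial in $C^1([0,n+2])$. Any sufficiently small $\delta>0$ therefore gives the required zeros.

*Step 3: Adding a variable.* For $\varepsilon\in\mathbb{R}$, define

$$
A_\varepsilon(t):=\begin{pmatrix}A(t)&\varepsilon c\\\varepsilon c^\top&-\ell(t)\end{pmatrix},\qquad\beta_\varepsilon(t):=\begin{pmatrix}\beta(t)\\\varepsilon h(t)\end{pmatrix}.
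$$

For $\varepsilon=0$, the weighted sum at $(t_\nu,s_\nu)$ is the old one plus $(s_\nu-\ell(t_\nu))x_{n+1}^2$. By (7), its minimal solutions form the old line in the hyperplane $x_{n+1}=0$, where the objectives are unchanged. Thus all old pairs are still parabolic. By Lemma 3.1 (iii), they persist in $(0,t_*)\times\mathbb{R}$ for small $\varepsilon$.

To find the new pairs, we apply (4) with $D=A(t)+sI$. For $\varepsilon\neq0$, this gives

$$
a=s-\ell(t)-\varepsilon^2c^\top D^{-1}c,\qquad b/\varepsilon=h(t)-c^\top D^{-1}\beta(t).
$$

Where $D$ is positive definite, the right-hand sides are smooth in $(t,s,\varepsilon)$, also at $\varepsilon=0$. For $\varepsilon=0$, the first one is $s-\ell(t)$, and the second one equals $\varphi(t)$ on the line $s=\ell(t)$. Each zero $t$ from Step 2 therefore gives a regular common zero $(t,\ell(t))$. These $n+1$ regular zeros persist in $(t_*,1)\times\mathbb{R}$ for small $\varepsilon\neq0$, and they are parabolic by Lemma 3.1 (i). In total, we obtain

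$$
\frac{n(n+1)}2+(n+1)=\frac{(n+1)(n+2)}2
$$

parabolic pairs. This completes the induction.

Subtracting a large multiple of $I$ from $A$ shifts all parabolic pairs into $(0,1)\times(0,\infty)$. After normalization, they are distinct weights in $\Delta_+$.

Finally, let $n\geqq2$. After one more small perturbation, $\Gamma^1$ has simple eigenvalues and none of its eigenvectors is an eigenvector of $\Gamma^2$. The direction $v$ of the line of a parabolic weight $\omega\in\Delta_+$ satisfies $\omega_1\Gamma^1v+\omega_2\Gamma^2v+\omega_3v=0$. If $v$ were an eigenvector of $\Gamma^1$, it would also be one of $\Gamma^2$. Hence $\Gamma^1v$ and $v$ are linearly independent, which implies (6). □

We can now state the main result of this section.

**Theorem 3.5.** *Consider (QMOP) with $m=3$ and $X=\mathbb{R}^n$. Then the following statements hold.*

*(i) If $\Lambda_+\neq\emptyset$, then $\gamma\leqq n(n+1)/2$.*

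*(ii) There is a nonempty open set of data for which $\Lambda_+\neq\emptyset$ and $\gamma=n(n+1)/2$.*

*(iii) For $n\geqq2$, there is a problem as in (ii) for which $Y_u$ has at least $n(n+1)/2$ connected components.*

*Proof.* Statement (i) follows from Lemma 3.2 and Proposition 3.3. The problem of Lemma 3.4 satisfies $e^3\in\Lambda_+$ and has $n(n+1)/2$ parabolic weights in $\Delta_+$. Both properties persist under small perturbations, which proves (ii).

For (iii), let $\omega$ be one of these weights. By (6), there is $\bar x\in X_\omega$ at which $\nabla f_1$ and $\nabla f_3$ are independent. Since $\nabla\Psi_\omega(\bar x)=0$, the range of the Jacobian of $f$ at $\bar x$ is exactly $\omega^\perp$. For $y\in H_\omega$, the Jacobian thus maps some vector $w$ to $y-f(\bar x)$. Lemma 2.3 (ii) applies with $x(\delta):=\bar x+\delta w$. Hence the continuous map $\pi:Y_u\to H$ meets all $n(n+1)/2$ components of $H$. □

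## 4 Biobjective Optimization with a Trust-Region Constraint

We now take $m=2$ and $X=B_\rho$. No assumption on the matrices is needed in this case. We compare the problem with the unconstrained problem for

$$
\tilde f(x):=\big(f_1(x),f_2(x),\|x\|^2\big),
$$

whose sets of minimal solutions of weighted sums are denoted by $\tilde X_{(\omega,\mu)}$ for $\omega\in\mathbb{R}^2$ and $\mu\in\mathbb{R}$.

**Proposition 4.1.** *For $\omega\in\Delta$, the set $H_\omega$ is nonempty if and only if $\omega\in\Delta_+$ and there is $\mu>0$ such that $(\omega,\mu)$ is parabolic for $\tilde f$ and $\tilde X_{(\omega,\mu)}$ meets the interior of $B_\rho$. In this case, $F_\omega$ is a nondegenerate segment and $H_\omega=\operatorname{ri}F_\omega$.*

*Proof.* By the optimality conditions for the trust-region subproblem [14], a point $x^*\in B_\rho$ lies in $X_\omega$ if and only if there is $\mu\geqq0$ with

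$$
\Gamma_\omega+\mu I\in\mathcal{S}^n_+,\qquad(\Gamma_\omega+\mu I)x^*=-\beta_\omega,\qquad\mu(\rho-\|x^*\|)=0.
$$

For any such pair $(x^*,\mu)$, we have

$$
\Psi_\omega(x)-\Psi_\omega(x^*)=(x-x^*)^\top(\Gamma_\omega+\mu I)(x-x^*)+\mu(\rho^2-\|x\|^2).
$$

Hence $X_\omega$ is the intersection of the affine space $\tilde X_{(\omega,\mu)}$ with the ball if $\mu=0$, and with the sphere if $\mu>0$.

The set $f(X_\omega)$ lies on a line, so $H_\omega=\emptyset$ whenever $X_\omega$ is connected. The set $X_\omega$ is disconnected exactly if $\mu>0$ and $\tilde X_{(\omega,\mu)}$ is a line meeting the interior of the ball. Conversely, any such line yields a pair $(x^*,\mu)$ as above.

In this situation, $X_\omega=\{x\pm\xi v\}$ with $\|v\|=1$, $v^\top x=0$, and $\xi>0$. The vectors in (3) for $\tilde f$ satisfy $p_3=1$ and $q_3=0$. Moreover,

$$
f(x+\xi v)-f(x-\xi v)=4\xi\,(q_1,q_2)^\top.
$$

The two objective vectors thus differ if and only if $(\omega,\mu)$ is parabolic. If they differ and $\omega\in\Delta_+$, then $H_\omega$ is the open segment between them by (1). If $\omega$ is a unit vector, then one of them dominates the other, and $H_\omega=\emptyset$. □

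**Theorem 4.2.** *Consider (QMOP) with $m=2$ and $X=B_\rho\subseteq\mathbb{R}^n$, where $\rho>0$. Then the following statements hold.*

*(i) For all data, $\gamma\leqq n(n+1)/2$.*

*(ii) There is a nonempty open set of data for which $\gamma=n(n+1)/2$.*

*(iii) For $n\geqq2$, there is a problem as in (ii) for which $Y_u$ has at least $n(n+1)/2$ connected components.*

*Proof.* Distinct weights $\omega\in\Delta$ give nonproportional vectors $(\omega,\mu)$. Statement (i) therefore follows from Proposition 4.1, Lemma 3.2 applied to $\tilde f$, and Lemma 2.2.

By rescaling $x$, it suffices to prove (ii) and (iii) for one radius. Take $f_1,f_2$ from Lemma 3.4, and choose $\rho$ so large that all $n(n+1)/2$ lines meet the interior of $B_\rho$. By Lemma 3.1 (iii), this situation persists under small perturbations of $f_1$ and $f_2$. Proposition 4.1 and Lemma 2.2 yield (ii).

For (iii), let $H_\omega\neq\emptyset$ and $\bar x\in X_\omega$, so that $\|\bar x\|=\rho$. If $\rho$ is large enough, then (6) shows that the restriction of $f$ to the sphere has a nonzero derivative at $\bar x$. Since $\bar x$ minimizes $\Psi_\omega$ on the sphere, the range of this derivative is the line $\omega^\perp$. For $y\in H_\omega$, there is thus a curve on the sphere through $\bar x$ along which $f$ has derivative $y-f(\bar x)$. By Lemma 2.3, the continuous map $\pi:Y_u\to H$ meets every component of $H$. □

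The following example attains the bound for $n=2$.

**Example 4.3.** On the unit disc, let

$$
f_1(x)=-3x_1^2+16x_1x_2+3x_2^2-2x_1-2x_2,\qquad f_2(x)=f_1(-x_1,x_2).
$$

Direct computation gives

$$
\begin{aligned}
\tfrac34f_1(x)+\tfrac14f_2(x)+5\|x\|^2&=2\big(x_1+2x_2-\tfrac14\big)^2-\tfrac18,\\
\tfrac12f_1(x)+\tfrac12f_2(x)+3\|x\|^2&=6\big(x_2-\tfrac16\big)^2-\tfrac16,\\
\tfrac14f_1(x)+\tfrac34f_2(x)+5\|x\|^2&=2\big(x_1-2x_2+\tfrac14\big)^2-\tfrac18.
\end{aligned}
$$

Each of the three minimizing lines meets the unit circle in two points. At these two points, the function $f_2-f_1=4x_1(1-8x_2)$ takes different values. Hence there are exactly three gaps, and they belong to the weights with $\omega_2\in\{\frac14,\frac12,\frac34\}$.

**Remark 4.4.** Every smaller number of gaps occurs in Theorems 3.5 and 4.2 as well. The parabolic pairs in Lemma 3.4 have distinct first coordinates, since $s=-\lambda_{\min}(A(t))$. For $0\leqq t'<t''\leqq1$, replace $f_1,f_2$ by $(1-t')f_1+t'f_2$ and $(1-t'')f_1+t''f_2$. Then exactly the pairs with $t'<t<t''$ still give positive weights.

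## 5 Unconstrained Problems with Any Number of Objectives

We return to $X=\mathbb{R}^n$. For $m\geqq4$, parabolic weights are no longer isolated, and a single gap may involve a continuum of them. We therefore have to count connected families of weights.

### 5.1 A Lower Bound

The following criterion separates different gaps. Interiors and boundaries of sets of weights are taken relative to $\Delta$.

**Lemma 5.1.** *Let $\Lambda_+\neq\emptyset$, and let $\mathcal W$ be a finite family of pairwise disjoint compact subsets of $\Delta_+$. Suppose that every $W\in\mathcal W$ contains a parabolic weight, and that $X_\omega$ has at most one element for all $\omega\in\partial W$. Then $\gamma\geqq|\mathcal W|$.*

*Proof.* For a compact set $T\subseteq\Delta$, let $H(T):=\bigcup_{\omega\in T}H_\omega$. This set is closed in $H$, because $y^k\in F_{\omega^k}$ and $(y^k,\omega^k)\to(y,\omega)$ imply $y\in F_\omega$.

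For $y\in H$, the set $\{\omega\in\Delta\mid y\in F_\omega\}$ is nonempty and convex. By (1), each of its elements has more than one minimal solution. It therefore misses $\partial W$, and so it either lies in $\operatorname{int}W$ or is disjoint from $W$.

It follows that the sets $H(W)$, $W\in\mathcal W$, are pairwise disjoint, and that the complement of $H(W)$ in $H$ is the closed set $H(\Delta\setminus\operatorname{int}W)$. Thus $H(W)$ is open and closed in $H$. It is nonempty by (1), since $W$ contains a positive parabolic weight. Lemma 2.2 (ii) completes the proof. □

Our construction uses two groups of variables. Each variable of the second group creates an almost flat piece of the boundary of $\Lambda$. The first group is shared by all pieces and places a grid of separate families of parabolic weights on each of them.

**Theorem 5.2.** *Let $m\geqq3$ and $n\geqq2m-3$. Then there is a nonempty open set of data for which (QMOP) with $X=\mathbb{R}^n$ satisfies $\Lambda_+\neq\emptyset$ and*

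$$
\gamma\geqq\left\lfloor\frac{n}{2m-3}\right\rfloor^{m-1}.
$$

*Proof.* Set $d:=m-2$, $k:=\lfloor n/(2m-3)\rfloor$, and $J:=n-2kd\geqq k$. We use $t:=(\omega_1,\dots,\omega_d)$ and $s:=\omega_{d+1}$ as coordinates on $\Delta$. In these coordinates, the cube $(0,1/m)^{d+1}$ lies in $\Delta_+$.

*Step 1: The sets of weights.* Choose distinct numbers $\theta_1,\dots,\theta_J\in(0,1/m)$, and define the affine functions

$$
\ell_\nu(t):=2\theta_\nu t_1-\theta_\nu^2=t_1^2-(t_1-\theta_\nu)^2,\qquad\nu\in[J].
$$

For $t_1$ near $\theta_\nu$, the function $\ell_\nu$ is strictly the largest one. Hence there are $\eta>0$ and full-dimensional closed boxes $T_\nu\subseteq(0,1/m)^d$ such that, on $T_\nu$,

$$
0<\ell_\nu-\eta,\qquad\ell_\nu+\eta<1/m,\qquad\ell_{\nu'}<\ell_\nu-\eta\quad\text{for all }\nu'\neq\nu. \tag{8}
$$

These boxes are pairwise disjoint. Let $P_{\nu i}$ be a polynomial of degree $k$ with $k$ distinct zeros in the interior of the $i$-th side of $T_\nu$, and set

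$$
\sigma_\nu(t):=\sum_{i=1}^d\frac{P_{\nu i}(t_i)^2}{(t_i+1)\cdots(t_i+2k)}.
$$

On $T_\nu$, this function is nonnegative and has exactly $k^d$ zeros. We surround them by pairwise disjoint closed cubes $Q\subseteq T_\nu$ centered at these zeros. By Sard's theorem, there is $\delta>0$ that is a regular value of every $\sigma_\nu$ and is smaller than the minimum of $\sigma_\nu$ on the boundary of each of its cubes. Then $\sigma_\nu-\delta$ is positive on $\partial Q$ and has a regular zero inside $Q$.

Let $\mathcal W$ consist of the $Jk^d$ pairwise disjoint sets

$$
W:=\{(t,s)\mid t\in Q,\ |s-\ell_\nu(t)|\leqq\eta\}\subseteq\Delta_+,
$$

where $\nu\in[J]$ and $Q$ is one of the cubes in $T_\nu$.

*Step 2: The objectives.* Partial fraction decomposition yields real coefficients with

$$
\sigma_\nu(t)-\delta=c_\nu+\sum_{i=1}^d\sum_{j=1}^{2k}\frac{c_{\nu ij}}{t_i+j}.
$$

In the $2kd+J=n$ variables $u_{ij}$ and $z_\nu$, consider the quadratic function

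$$
\sum_{i,j}\big((t_i+j)u_{ij}^2-2u_{ij}\big)+\sum_{\nu=1}^J\Big((s-\ell_\nu(t))z_\nu^2+2\varepsilon z_\nu\Big(c_\nu+\sum_{i,j}c_{\nu ij}u_{ij}\Big)\Big).
$$

It depends affinely on $(t,s)$. If we define $f_1,\dots,f_m$ by evaluating it at the vertices of $\Delta$, it therefore equals $\Psi_\omega$ for every $\omega\in\Delta$.

*Step 3: Verification.* Fix $W\in\mathcal W$ with index $\nu$, and apply (4) with $z_\nu$ as the last variable. For $\varepsilon=0$, the matrix $D$ is diagonal with entries $t_i+j$ and $s-\ell_{\nu'}(t)$, $\nu'\neq\nu$. By (8), it is positive definite on $W$, and this remains true for small $\varepsilon$. The blocks $G$ and $h$ are multiples of $\varepsilon$. Hence $(a,b/\varepsilon)$ extends smoothly to $\varepsilon=0$, where it equals

$$
\big(s-\ell_\nu(t),\ \sigma_\nu(t)-\delta\big).
$$

This map has no zero on $\partial W$ and has a regular zero inside $W$. For small $\varepsilon\neq0$, the same is true of $(a,b)$. Moreover, $a>0$ where $s=\ell_\nu(t)+\eta$, so $\Lambda_+\neq\emptyset$.

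We fix one $\varepsilon$ that works for all $W\in\mathcal W$. All of these properties persist under small perturbations of the data. Lemmas 3.1 (i) and 5.1 now give $\gamma\geqq Jk^d\geqq k^{m-1}$. □

### 5.2 An Upper Bound for Almost All Data

The exponent in Theorem 5.2 cannot be increased on any set of positive measure. To prove this, we use the following special case of [2, Theorem 1.1]. If $P_1,P_2$ are real polynomials of degree at most $\delta\geqq1$ in $k$ variables, then the set $\{P_1=0,\ P_2\neq0\}$ has $O(\delta^k)$ connected components, with a constant depending only on $k$.

**Theorem 5.3.** *For every $m\geqq3$, there is a constant $c_m$ such that, for every $n$ and almost all data, (QMOP) with $X=\mathbb{R}^n$ satisfies $\gamma\leqq c_mn^{m-1}$.*

*Proof.* Let $\varepsilon^*:=\max_{\omega\in\Delta}\lambda_{\min}(\Gamma_\omega)$, as in [7, Lemma 3.10]. Adding $\kappa I$ to all matrices $\Gamma^i$ adds $\kappa$ to $\varepsilon^*$. By Fubini's theorem, the data with $\varepsilon^*=0$ form a null set.

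If $\varepsilon^*<0$, then no weighted sum is bounded from below. Hence $C$ lies in no half-space, and $C=\mathbb{R}^m$. Any two points outside $U$ are joined, outside $U$, by segments to their componentwise minimum. Thus $\gamma\leqq1$. We may therefore assume that $\varepsilon^*>0$, that is, $\Lambda_+\neq\emptyset$.

*Step 1: Transversality.* For $r\in[n]$, let

$$
\mathcal Z_r:=\{(\Gamma,\beta)\in\mathcal{S}^n\times\mathbb{R}^n\mid\operatorname{rank}\Gamma=\operatorname{rank}[\Gamma\ \beta]=n-r\}.
$$

A symmetric matrix of rank $n-r$ has an invertible principal submatrix of that order. After a permutation of the variables, $\mathcal Z_r$ is therefore locally the zero set of the submersion $(a,b)$ in (4), which takes values in $\mathcal{S}^r\times\mathbb{R}^r$. In particular, $\mathcal Z_r$ is a smooth submanifold.

For nonempty $\mathcal I\subseteq[m]$, let $\Delta_{\mathcal I}$ be the set of weights in $\Delta$ with support $\mathcal I$. For fixed $\omega\in\Delta$, the pair $(\Gamma_\omega,\beta_\omega)$ is a surjective linear function of the data. By the parametric transversality theorem [9, Chapter 2, §3], for almost all data the map $\omega\mapsto(\Gamma_\omega,\beta_\omega)$ on each $\Delta_{\mathcal I}$ is transversal to each $\mathcal Z_r$. We fix such data and define

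$$
E_{\mathcal I,r}:=\{\omega\in\Delta_{\mathcal I}\cap\Lambda\mid(\Gamma_\omega,\beta_\omega)\in\mathcal Z_r\}.
$$

By (1), every weight with $H_\omega\neq\emptyset$ belongs to one of these sets.

*Step 2: The faces.* Let $\omega\in E_{\mathcal I,r}$. In the notation of (4), we have $X_\omega=\{\hat x+Vz\mid z\in\mathbb{R}^r\}$ and $f(\hat x+Vz)=f(\hat x)+L(z,zz^\top)$, where

$$
L(z,Z)_i:=\operatorname{tr}(V^\top\Gamma^iVZ)+2z^\top V^\top(\Gamma^i\hat x+\beta^i).
$$

By transversality and (5), the pairs $\big(V^\top\Gamma^iV,\ V^\top(\Gamma^i\hat x+\beta^i)\big)$, $i\in\mathcal I$, span $\mathcal{S}^r\times\mathbb{R}^r$. Hence $r\leqq m$, and the components of $L(z,Z)$ indexed by $\mathcal I$ determine $(z,Z)$. The vectors in $N_\omega$ vanish in these components. Thus (1) and (2) give

$$
H_\omega=f(\hat x)+L\big(\{(z,Z)\in M_r\mid Z\neq zz^\top\}\big)+N_\omega.
$$

The set in braces is homeomorphic to $\mathbb{R}^r\times(\mathcal{S}^r_+\setminus\{0\})$, so $H_\omega$ is connected. It contains the point $f(\hat x)+L(0,I)$, which locally depends continuously on $\omega\in E_{\mathcal I,r}$. Since $E_{\mathcal I,r}$ is semialgebraic, it is locally connected. The component of $H$ containing $H_\omega$ is therefore locally constant on $E_{\mathcal I,r}$. By Lemma 2.2 (ii), $\gamma$ is at most the total number of components of the sets $E_{\mathcal I,r}$. At most $m2^m$ of these sets are nonempty.

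*Step 3: Counting.* Fix $\mathcal I$ and $r$. On the affine hull of $\Delta_{\mathcal I}$, let $P_1$ be the sum of the squared minors of order $n-r+1$ of $[\Gamma_\omega\ \beta_\omega]$. Let $P_2$ be $\prod_{i\in\mathcal I}\omega_i$ times the sum of the squared minors of order $n-r$ of $\Gamma_\omega$, where the minor of order zero is $1$. Both polynomials have degree at most $2n+m$ in at most $m-1$ variables.

On $\{P_1=0,\ P_2\neq0\}$, both matrices have rank $n-r$. Hence the inertia of $\Gamma_\omega$ and the signs of the $\omega_i$ are constant on each connected component of this set. It follows that $E_{\mathcal I,r}$ is a union of such components. Their number is $O((2n+m)^{m-1})$, which proves the claim. □

## 6 Conclusion and Outlook

We have determined how strongly the convexlikeness of unconstrained biobjective quadratic problems can fail in two neighboring classes. A single trust-region constraint, or a third objective in the presence of a strictly convex weighted sum, can create $n(n+1)/2$ gaps and no more. The construction also provides test instances with any prescribed number of gaps up to this bound. For fixed $m\geqq3$, the largest number of gaps of unconstrained problems that occurs with positive measure is of order $n^{m-1}$.

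Some questions remain open. Theorem 3.5 does not cover the borderline case in which $\Lambda\neq\emptyset$ and $\Lambda_+=\emptyset$. For $m\geqq4$, our upper and lower bounds differ by a factor depending on $m$, and the upper bound excludes a null set of data. We do not know whether problems in this null set can have a number of gaps of higher order.
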